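# Fast Convergence of $k_n$-NN Estimates Implies a Density on Finite-Dimensional Manifolds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let the observation have an arbitrary distribution on a separable Hilbert space. If averages over balls of radius $r$ reproduce the linear functions with error $O(r^\alpha)$, $\alpha>1$, then the distribution consists of densities on finite-dimensional manifolds of any smoothness below $\alpha$. Consequently, only on such manifolds can the $k_n$-NN estimate beat the Lipschitz rate by a power for all linear regression functions.**

## Introduction

Györfi [1] obtained the rate $n^{-\alpha/(2\alpha+d)}$ for the $k_n$-nearest-neighbor ($k_n$-NN) regression estimate in $R^d$ with no assumption on the distribution of the observation. He required that the average of the regression function over a ball of radius $r$ be within $O(r^\alpha)$ of its value at the center. Conditions of this type are now standard [2]. For $\alpha\le1$ his condition holds for every Hölder function and every distribution, and rates are known for fractal and functional data [3]–[5]. For $\alpha>1$ it is usually verified with the help of a smooth density [6]. We show that in this range a density cannot be avoided, even for linear regression functions, and neither can finite dimensionality.

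The closest results are in geometric measure theory. Mattila and Preiss [7] studied measures on $R^d$ whose balls have their center of mass at the center. Mayboroda and Volberg [8] and Villa [9] characterized rectifiability by a square integral of the displacement of the center of mass. Their condition on the displacement is weaker than ours. However, they work in $R^d$ and assume a positive and finite upper density of a given integer dimension. Here the finiteness of the dimension, its integrality, the density, and the order of smoothness are all conclusions. The usual tools are not available, since balls in Hilbert space are not compact and the density theorem fails there [10].

## $k_n$-NN Regression Estimate

Let $H$ be a separable real Hilbert space, of finite or infinite dimension. Let $(X,Y)$ take values in $H\times R$, let $\mu$ be the distribution of $X$, and put $m(z)=\boldsymbol E(Y\mid X=z)$. Given $n$ independent copies of $(X,Y)$, the estimate $m_n(z)$ is the mean response of the $k_n$ observations nearest to $z$, with ties broken by indices. Write $S_{z,r}$ for the closed ball. The condition of [1] at a point $z$ is

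$$\left|\frac1{\mu(S_{z,r})}\int_{S_{z,r}}m\,d\mu-m(z)\right|\le K(z)r^\alpha,\qquad r>0. \tag{1}$$

Let $A_\alpha$ be the set of points of the support of $\mu$ at which every continuous linear function satisfies (1) with some finite constant. By the uniform boundedness principle, $z\in A_\alpha$ if and only if

$$b(z,r)\triangleq\frac1{\mu(S_{z,r})}\int_{S_{z,r}}(u-z)\,\mu(du)=O(r^\alpha)\quad\text{as } r\to0. \tag{2}$$

By a $C^\beta$ *manifold* of dimension $j$ we mean the graph $\{v+g(v):v\in V\}$ of a $C^\beta$ map $g:V\to V^\perp$, where $V$ is a subspace of finite dimension $j$. For $j=0$ this is a point. Densities on a manifold are taken with respect to its volume.

*Theorem:* Let $\mu$ be any probability measure on $H$, and let $1<\beta<\alpha$. Then $A_\alpha$ is, mod $\mu$, a countable union of Borel sets $F_i$ such that

- each $F_i$ lies in a $C^\beta$ manifold of finite dimension $j_i$;
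- the restriction of $\mu$ to $F_i$ has a density on that manifold;
- for $\mu$-almost every $z\in F_i$, the ratio $\mu(S_{z,r})/r^{j_i}$ is bounded away from $0$ and $\infty$ as $r\to0$.

Thus $\mu(A_\alpha)=0$ for all $\alpha>1$ if $\mu$ is the Cantor distribution or a Gaussian measure of infinite rank. In contrast, $\mu(A_1)=1$ for every $\mu$. An example at the end shows that $O(r^\alpha)$ in (2) cannot be replaced by $o(r)$.

We do not decide whether $\beta=\alpha$ is possible. Apart from this endpoint, the order of smoothness is exact up to order two.

*Corollary 1:* For $1\le\gamma<2$ the following are equivalent.

1. $\mu$ is a limit in total variation of distributions, each of which satisfies (2) almost everywhere with some $\alpha>\gamma$.
2. $\mu$ is a countable sum of measures with densities on finite-dimensional manifolds, each of class $C^\beta$ for some $\beta>\gamma$.

For $z$ in the support of $\mu$, put

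$$\rho_n(z)\triangleq\inf\{r>0:\ nr^2\mu(S_{z,r})\ge1\}.$$

If $m$ is Lipschitz and the conditional variance is bounded, then $k_n=\lceil\rho_n(z)^{-2}/2\rceil$ gives the error $O_P(\rho_n(z))$, whatever $\mu$ is (compare [4]). When $\mu(S_{z,r})$ has order $r^s$, this rate is $n^{-1/(2+s)}$.

Consider the models $Y=\langle a,X\rangle+W$, $a\in H$, where $W$ is independent of $X$ and has mean zero and variance one. Call a rate $\delta_n\to0$ *attainable at* $z$ if there is a nondecreasing sequence $k_n=o(n)$ such that

$$m_n(z)-m(z)=O_P(\delta_n)\qquad\text{for every }a\in H. \tag{3}$$

The sequence $k_n$ may depend on $z$ and $\mu$.

*Corollary 2:* Suppose that at each point $z$ of a Borel set $A$ the rate $\rho_n(z)^{\gamma(z)}$ is attainable for some $\gamma(z)>1$. Then the restriction of $\mu$ to $A$ is a countable sum of measures with densities on finite-dimensional $C^1$ manifolds. If moreover $n^{-\alpha/(2\alpha+j)}$ is attainable on the part of dimension $j\ge1$, where $\alpha>1$, then the manifolds of this part can be chosen of class $C^\beta$ for any $\beta\in(1,\alpha)$.

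## $k_n$-NN Decision Rule

The $k_n$-NN decision rule compares the $k_n$-NN estimates of the *a posteriori* probabilities, and its rate in [1] is derived from theirs. These estimates are subject to the same restriction. Let $\Theta\in\{1,2\}$ and

$$P_1(u)=\boldsymbol P(\Theta=1\mid X=u)=\frac1{1+e^{-\langle a,u\rangle}},\qquad a\in H. \tag{4}$$

*Corollary 3:* Corollary 2, with $\alpha\le2$, remains true if attainability refers to the estimation of $P_1(z)$ in the models (4).

## Proof

We replace balls by Gaussian weights, which gives the mean shift map of [11]. Its derivative is a covariance operator whose trace is at most the local dimension of $\mu$. Points which the map nearly fixes lie close to a plane whose dimension is essentially at most this trace. Hence the dimension cannot grow as the scale decreases. The idea of deriving flatness by expanding an average taken at a larger scale comes from [7].

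Countably many compact sets $E\subset A_\alpha$, on each of which $\|b(z,r)\|\le Kr^\alpha$ for all $r>0$ with a constant $K$, cover $A_\alpha$ mod $\mu$. Fix one of them, and put $\epsilon=\min(\alpha-1,1)/10$. The letter $C$ denotes constants which may change from line to line.

For $w\in H$ and $h>0$, define the number $L=L_h(w)\ge0$ by requiring that

$$\mu_{w,h}(du)\triangleq\exp\left(L-\frac{\|u-w\|^2}{2h^2}\right)\mu(du)$$

be a probability measure. Let $T_h(w)$ be its mean and $h^2\Sigma_h(w)$ its covariance operator. Since

$$\int e^{\|u-w\|^2/2h^2}\mu_{w,h}(du)=e^L, \tag{5}$$

the set where $\|u-w\|^2>2h^2(L+s)$ has $\mu_{w,h}$-measure at most $e^{-s}$. Using this with $s=1$ for the upper bound, we get for every $r>0$

$$e^{-r^2/2h^2}\mu(S_{w,r})\le e^{-L}\le2\mu\big(S_{w,h\sqrt{2L+2}}\big). \tag{6}$$

The measures $\mu_{w,h}$ form an exponential family with parameter $w/h^2$. Thus $T_h$ is smooth, and $h^{2i}D^iT_h$ is the cumulant of order $i+1$. The tail bound gives

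$$DT_h=\Sigma_h,\qquad\|D^iT_h(w)\|\le C_ih^{1-i}(1+L)^{(i+1)/2},\quad i\ge1. \tag{7}$$

Differentiation in $h$ gives

$$\operatorname{tr}\Sigma_h(w)\le h^{-2}\int\|u-w\|^2\mu_{w,h}(du)=-h\frac{\partial L_h(w)}{\partial h}. \tag{8}$$

The informational divergence $I$ satisfies

$$I(\mu_{y,h}\|\mu_{x,h})+I(\mu_{x,h}\|\mu_{y,h})=h^{-2}\langle y-x,T_h(y)-T_h(x)\rangle. \tag{9}$$

Finally, let $z\in E$. By Fubini's theorem $T_h(z)-z=\boldsymbol Eb(z,R)$, where $R$ has the density $e^L\mu(S_{z,s})sh^{-2}e^{-s^2/2h^2}$, $s>0$. Since $\boldsymbol P(R>s)\le e^{L-s^2/2h^2}$,

$$\|T_h(z)-z\|\le Ch^\alpha(1+L_h(z))^{\alpha/2}. \tag{10}$$

These bounds are useful only when $L$ is not too large. We first prove that it is not.

*Lemma 1:* For $\mu$-almost every $z\in E$ there is a $C(z)$ such that

$$\log\frac1{\mu(S_{z,e^{-t}})}\le\exp\big(C(z)\log^2t\big),\qquad t\ge2.$$

*Proof:* For $\Lambda\ge1$ let $F=\{z\in E:\mu(S_{z,r})\ge e^{-\Lambda}\}$. We claim that for $r\le r_0$ the set $F$ can be covered by $\exp(C\Lambda\log(1/r))$ balls of radius $r^{1+\epsilon}/2$, where $r_0$ and $C$ do not depend on $\Lambda$.

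Put $h=r/\sqrt\Lambda$. By (6) and (10), on $F$ we have $L_h\le2\Lambda$ and $\|T_h(z)-z\|\le Cr^\alpha$. Let $r^{1+\epsilon}/2\le\rho\le2r$. If $r_0$ is small, then $Cr^\alpha\le\rho/8$.

Take $x\in F$ and points $x_1,\dots,x_M\in F\cap S_{x,\rho}$ with mutual distances greater than $\rho/2$. The vectors $y_l=T_h(x_l)-x$ have mutual distances at least $\rho/4$, and (9) gives $I(\mu_{x_l,h}\|\mu_{x,h})\le2\rho^2/h^2$. Let $G$ be a standard normal vector in the span of the $y_l$, and put $\theta=\rho/2r\le1$. By the variational inequality for the divergence,

$$\frac\theta h\max_l\langle G,y_l\rangle\le\frac{2\rho^2}{h^2}+\log\int e^{\theta\langle G,u-x\rangle/h}\mu_{x,h}(du).$$

By Jensen's inequality, used twice, and (5), the expectation of the last term is at most

$$\log\int e^{\theta^2\|u-x\|^2/2h^2}\mu_{x,h}(du)\le2\theta^2\Lambda.$$

Sudakov's inequality [12, Theorem 3.18] states that $\boldsymbol E\max_l\langle G,y_l\rangle\ge c\delta\sqrt{\log M}$ for $M$ vectors with mutual distances at least $\delta$, where $c>0$ is universal. Since $\rho/h=2\theta\sqrt\Lambda$, we obtain

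$$\tfrac c2\,\theta^2\sqrt{\Lambda\log M}\le10\,\theta^2\Lambda.$$

Hence $\log M\le C\Lambda$, and $F\cap S_{x,\rho}$ is covered by $e^{C\Lambda}$ balls of radius $\rho/2$ centered in $F$. At most $e^\Lambda$ balls of radius $r$ centered in $F$ can be disjoint, so $e^\Lambda$ balls of radius $2r$ centered in $F$ cover $F$. Halving the radius $O(\log(1/r))$ times proves the claim.

Now define $r_{i+1}=r_i^{1+\epsilon}$ and $\Lambda_{i+1}=(1+C\log(1/r_i))\Lambda_i$. Let $E_i$ be the set $F$ belonging to $(r_i,\Lambda_i)$. A ball of radius $r_{i+1}/2$ which meets $E_i\setminus E_{i+1}$ has measure less than $e^{-\Lambda_{i+1}}$. Therefore $\mu(E_i\setminus E_{i+1})\le e^{-\Lambda_i}$.

As $\Lambda_0\to\infty$, both $\sum_ie^{-\Lambda_i}$ and $\mu(E\setminus E_0)$ tend to zero. So almost every $z\in E$ belongs to all the $E_i$ for some $\Lambda_0$. Since $\log\Lambda_i=O(i^2)$ and $\log(1/r_i)$ grows geometrically, the lemma follows. ∎

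Passing again to countably many compact subsets, we may assume that $C(z)$ is bounded on $E$. From now on $h=e^{-t}$. If $x\in E$ and $\|w-x\|\le h$, then $e^{-L_h(w)}\ge e^{-2}\mu(S_{x,h})$, so

$$\log(1+L_h(w))\le C\log^2t. \tag{11}$$

By (7) and (10), uniformly in such $x$ and $w$, as $h\to0$,

$$\|T_h(x)-x\|\le h^{\alpha-o(1)},\qquad\|D^iT_h(w)\|\le h^{1-i-o(1)}\quad(i\ge1). \tag{12}$$

For a fixed $x\in E$ write $L(t)=L_h(x)$. Let $V_t$ be the span of the eigenvectors of $\Sigma_h(x)$ with eigenvalues at least $1-h^\epsilon$. Denote its dimension by $j_t$ and the orthogonal projection onto it by $P_t$. By (8),

$$L'(t)\ge\operatorname{tr}\Sigma_h(x)\ge(1-e^{-\epsilon t})j_t. \tag{13}$$

Call $x$ *$j$-flat on* $[s,s']$ if there is a subspace $V$ of dimension at most $j$ such that

$$\operatorname{dist}(y-x,V)\le e^{-s'}\qquad\text{for all }y\in E\cap S_{x,e^{-s}}.$$

This property passes to subintervals.

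*Lemma 2:* For large $t$, every $x\in E$ is $j_t$-flat on $[(1+5\epsilon)t,(1+8\epsilon)t]$, with $V=V_t$.

*Proof:* Let $y\in E$ and $\|y-x\|\le h^{1+5\epsilon}$. Taylor's formula and (12) give

$$\|(y-x)-\Sigma_h(x)(y-x)\|\le h^{\alpha-o(1)}+h^{1+10\epsilon-o(1)}\le h^{1+9\epsilon}.$$

By the spectral theorem, the left side is at least $h^\epsilon\operatorname{dist}(y-x,V_t)$. ∎

The next lemma turns flatness of $E$ into a bound on the dimension of $\mu$. It does not require that $E$ carry a large part of the measure of small balls.

*Lemma 3:* For $\mu$-almost every $x\in E$ there is an $s_0$ with the following property. If $s\ge s_0$, $j\ge0$, and $x$ is $j$-flat on $[s-\sqrt s,s+2\sqrt s]$, then

$$L'(t)\le j+(j+1)s^{-1/3}\qquad\text{for some }t\in[s,s+\sqrt s].$$

*Proof:* For integers $2\le p<q\le2p$ and $j\ge0$, let $B_{p,q,j}$ be the set of $x\in E$ which are $j$-flat on $[p-1,q+2]$ and satisfy

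$$\mu(S_{x,e^{-p}})>p^3(20e^{q-p})^j\mu(S_{x,e^{-q}}). \tag{14}$$

Choose a maximal subset $\{x_l\}$ of $B_{p,q,j}$ with mutual distances greater than $e^{-q}$. The balls $S_{x_l,e^{-q}}$ cover $B_{p,q,j}$.

Suppose that several of the larger balls $S_{x_l,e^{-p}}$ have a common point. Their centers are within $2e^{-p}$ of any one of them. Project these centers onto the subspace given by the flatness of that one. The projections have mutual distances at least $e^{-q}/2$ and lie in a ball of radius $2e^{-p}$ and dimension at most $j$. Comparing volumes, there are at most $(9e^{q-p})^j$ of them. Thus

$$\sum_l\mu(S_{x_l,e^{-p}})\le(9e^{q-p})^j.$$

By (14), the outer measure of $B_{p,q,j}$ is at most $p^{-3}(9/20)^j$. The sum over $p,q,j$ is finite, so almost every $x$ belongs to only finitely many of these sets.

For such an $x$ and large $s$, take $q=\lceil s+\sqrt s\rceil$ and $p=\lfloor s-C\log^2s\rfloor$. By (11), $C$ can be chosen so that $e^{-p}\ge e^{-s}\sqrt{2L(s)+2}$. The assumed flatness holds on $[p-1,q+2]$, so (14) fails. Together with (6) this yields

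$$L(s+\sqrt s)-L(s)\le j\sqrt s+C(j+1)\log^2s,$$

where $C$ does not depend on $j$. The mean value theorem completes the proof. ∎

*Lemma 4:* For $\mu$-almost every $x\in E$ there are an integer $j=j(x)\ge0$ and an orthogonal projection $P(x)$ of rank $j$ such that

a) $\mu(S_{x,r})=O(r^j)$;

b) the set $N=\{t:L'(t)\le j+1/4\}$ meets $[s,s+\sqrt s]$ for all large $s$;

c) $P_t\to P(x)$ in norm as $t\to\infty$ in $N$;

d) $\|(y-x)-P(x)(y-x)\|=o(\|y-x\|)$ as $y\to x$ in $E$.

*Proof:* Fix $x$ as in Lemma 3, and put $c_1=1+6\epsilon$, $c_2=1+7\epsilon$. By Lemmas 2 and 3, if $t$ is large and $s\in[c_1t,c_2t]$, then

$$L'(t')\le j_t+(j_t+1)t^{-1/3}\qquad\text{for some }t'\in[s,s+\sqrt s]. \tag{15}$$

By (13), this implies

$$j_{t'}+1\le(j_t+1)(1+2t^{-1/3}).$$

Iterate this step. The successive values of $t$ grow geometrically, so the product of the factors converges. Hence

$$j\triangleq\liminf_{t\to\infty}j_t<\infty.$$

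Since $j_t$ is an integer, $j_t\ge j$ for all large $t$, and therefore

$$L'(t)\ge(1-e^{-\epsilon t})j. \tag{16}$$

Thus $L(t)\ge jt-O(1)$, and (6) proves a).

Call $s$ good if $[s,s+\sqrt s]$ meets $N$. If $t$ is large and $j_t=j$, then (15) shows that every point of $[c_1t,c_2t]$ is good. In particular, there are arbitrarily large good numbers. By (13), $j_t=j$ for all large $t\in N$. Consequently, if $s$ is large and good, then every point of $[c_3s,c_2s]$ is good, where $c_3=(c_1+c_2)/2$. By induction the same holds for $[c_3^is,c_2^is]$, $i\ge1$. These intervals cover a half-line, which proves b).

Assertion c) is trivial for $j=0$. Let $j\ge1$, and let $t<t'\le t+3\sqrt t$ be large points of $N$. We show that

$$\omega\triangleq\|P_t-P_{t'}\|\le e^{-\epsilon t}. \tag{17}$$

Both projections have rank $j$. Hence $\omega$ is the largest singular value of the map $v\mapsto v-P_tv$ on $V_{t'}$. There is therefore a unit vector $\xi\in V_{t'}$ such that $\|v-P_tv\|\ge\omega|\langle v,\xi\rangle|$ for all $v\in V_{t'}$.

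Let $y\in E\cap S_{x,e^{-c_1t}}$. By Lemma 2, $y-x$ is within $e^{-(1+8\epsilon)t}$ of both $V_t$ and $V_{t'}$. If (17) fails, then taking $v=P_{t'}(y-x)$ shows that $y-x$ is within $3e^{-c_2t}$ of $V_{t'}\cap\xi^\perp$. So $x$ is $(j-1)$-flat on $[c_1t,c_2t-2]$, and Lemma 3 contradicts (16). This proves (17).

By b), $N$ contains a sequence $t_i$ with $1\le t_{i+1}-t_i\le3\sqrt{t_i}$. By (17), $P_{t_i}$ is a Cauchy sequence, and the projections at the intermediate points of $N$ have the same limit. This proves c).

Finally, for $y\in E\setminus\{x\}$ close to $x$, b) provides a $t\in N$ with $e^{-c_2t}\le\|y-x\|\le e^{-c_1t}$. Lemma 2 gives $\operatorname{dist}(y-x,V_t)\le e^{-\epsilon t}\|y-x\|$, and d) follows from c). ∎

*Proof of Theorem:* By d), the points with $j(x)=0$ are isolated in $E$. They are countably many, and each of them is an atom or is negligible.

Fix $j\ge1$. The orthogonal projections of rank $j$ form a separable set in the operator norm. By a) and d), the points with $j(x)=j$ can therefore be divided into countably many sets $F$ of small diameter with the following properties. There are a constant $C$ and a projection $P$ onto a $j$-dimensional subspace $V$, with complementary projection $Q$, such that for $x,y\in F$ and $r>0$,

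$$\|P(x)-P\|\le\frac1{10j},\qquad\|Q(y-x)\|\le\|P(y-x)\|,\qquad\mu(S_{x,r})\le Cr^j. \tag{18}$$

The last two inequalities extend to the closure $\bar F\subset E$. Thus $\bar F$ is the graph of a 1-Lipschitz map $g:B\to V^\perp$, where $B=P\bar F$ is compact.

The projection of $\mu|_{\bar F}$ onto $V$ gives measure at most $Cr^j$ to balls of radius $r$, so it has a Lebesgue density. Lebesgue's differentiation theorem in $V$ then gives $\liminf_{r\to0}\mu(S_{x,r})/r^j>0$ for almost every $x\in\bar F$. It remains to cover $F$, mod $\mu$, by countably many $C^\beta$ graphs over $V$. Their intersections with $\bar F$ are the required sets $F_i$. We may suppose that $\beta$ is not an integer.

Let $x=v_0+y_0\in F$, where $v_0\in V$ is a Lebesgue density point of $B$ and $y_0\in V^\perp$. This excludes only a $\mu$-null set. For large $t\in N$, the inequality $\Sigma_h(x)\ge(1-h^\epsilon)P_t$, together with c) and (18), gives $\operatorname{tr}(P\Sigma_h(x)P)\ge j-1/4$. Since $\operatorname{tr}\Sigma_h(x)\le j+1/4$,

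$$\|Q\Sigma_h(x)Q\|\le\operatorname{tr}(Q\Sigma_h(x)Q)\le\tfrac12. \tag{19}$$

Choose $\eta>0$ with $\beta(1+2\eta)<\alpha$. Consider $\Gamma(v,y)=QT_h(v+y)$ for $v\in V$ and $y\in V^\perp$ with

$$\|v-v_0\|\le h^{1+2\eta},\qquad\|y-y_0\|\le h^{1+\eta}.$$

By (12) and (19), $\|D_y\Gamma\|\le2/3$ there, and

$$\|\Gamma(v,y)-y_0\|\le h^{\alpha-o(1)}+h^{1+2\eta-o(1)}+\tfrac23h^{1+\eta}<h^{1+\eta}.$$

Hence $\Gamma(v,\cdot)$ has a unique fixed point $g_h(v)$, which is smooth in $v$. Repeated differentiation of $g_h(v)=\Gamma(v,g_h(v))$, using (12) and $\|D_y\Gamma\|\le2/3$, gives

$$\|D^ig_h\|\le h^{1-i-o(1)},\qquad i\ge1.$$

If also $v\in B$, then $v+g(v)\in E$ and $\|g(v)-y_0\|\le h^{1+2\eta}$. By (12), $\|\Gamma(v,g(v))-g(v)\|\le h^{\alpha-o(1)}$. The contraction property gives $\|g(v)-g_h(v)\|\le h^{\alpha-o(1)}$.

Fix an integer $q>\max(\beta,\alpha/2\eta)$. On the ball $\|v-v_0\|\le h^{1+2\eta}$, the Taylor polynomial of $g_h$ of degree $q$ has error at most $h^\alpha$. By b), for every small $\rho$ we can choose $t\in N$ with $\rho\le h^{1+2\eta}\le\rho^{1-o(1)}$. We obtain polynomials $R_\rho$ of degree at most $q$ such that

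$$\|g(v)-R_\rho(v)\|\le\rho^\beta\qquad\text{for }v\in B,\ \|v-v_0\|\le\rho. \tag{20}$$

The rest is a classical argument of Calderón–Zygmund and Campanato type (compare [13]). It uses the following consequence of [14]. If a polynomial of degree at most $q$ is bounded by one on half the volume of a ball of radius $\rho$ in $R^j$, then its derivatives of order $i$ are bounded by $C(j,q)\rho^{-i}$ on that ball. Applying linear functionals extends this to polynomials with values in $H$.

Since $v_0$ is a density point, (20) implies for small $\rho$ that

$$\|D^i(R_\rho-R_{\rho/2})(v_0)\|\le C\rho^{\beta-i}.$$

Along dyadic $\rho$, the derivative $D^iR_\rho(v_0)$ therefore converges with error $O(\rho^{\beta-i})$ if $i<\beta$, and is itself $O(\rho^{\beta-i})$ if $i>\beta$. The limits define a polynomial $R^{v_0}$ of degree less than $\beta$ such that

$$\|g(v)-R^{v_0}(v)\|\le C(v_0)\|v-v_0\|^\beta,\qquad v\in B.$$

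Divide the points $v_0$ into countably many classes. On each class we require that $C(v_0)$ and the coefficients of $R^{v_0}$ be bounded, and that $B$ fill at least half of every ball about $v_0$ with radius at most the diameter of the class.

Let $v_0,v_1$ belong to one class, and put $\rho=\|v_0-v_1\|$. The polynomial $R^{v_0}-R^{v_1}$ is $O(\rho^\beta)$ on half of the ball of radius $\rho$ about $v_0$. Hence

$$\|D^i(R^{v_0}-R^{v_1})(v_0)\|\le C\|v_0-v_1\|^{\beta-i},\qquad0\le i<\beta. \tag{21}$$

Whitney's extension theorem [15, ch. VI, Theorem 4] states that a bounded family of polynomials satisfying (21) consists of the Taylor polynomials of a $C^\beta$ map on $V$. Its linear construction applies unchanged to maps into $V^\perp$. The resulting map agrees with $g$ on the class, and the Theorem is proved. ∎

*Proof of Corollary 1:* Suppose that $\mu_i\to\mu$ as in 1). By the Theorem each $\mu_i$ has the form 2). So does $\mu$, because it is absolutely continuous with respect to $\sum_i2^{-i}\mu_i$.

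Conversely, assume 2). Up to an arbitrarily small mass, $\mu$ is carried by finitely many disjoint compact sets, on each of which it has a density on a $C^\alpha$ manifold, with a common $\alpha\in(\gamma,2]$. In graph coordinates, approximate these densities in $L_1$ by smooth ones whose supports in $H$ are still compact and disjoint, and normalize.

The new distribution satisfies (2) at its atoms. At any other point $z$ where the density is positive, parametrize the manifold over its $j$-dimensional tangent space as $z+v+O(\|v\|^\alpha)$. The density of $v$ is $f(0)+O(\|v\|^{\alpha-1})$, with $f(0)>0$. The ball $S_{z,r}$ corresponds to a set lying between $\{\|v\|\le r-Cr^\alpha\}$ and $\{\|v\|\le r\}$. By symmetry, the integral of $u-z$ over this ball is $O(r^{j+\alpha})$, which gives (2). ∎

*Proof of Corollaries 2 and 3:* Atoms need no argument. Let $z$ be a point of the support which is not an atom, and let $\delta_n$ be attainable at $z$. For $a=0$ the error is a mean of $k_n$ independent, identically distributed, centered, nondegenerate variables. Hence $k_n\to\infty$, and the central limit theorem gives

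$$k_n^{-1/2}=O(\delta_n). \tag{22}$$

Fix $a$. For small $r$ put $p=\mu(S_{z,r})$, and let $n=n(r)$ be the first index with $k_n\le np$. Then $n(r)\to\infty$ as $r\to0$, and the monotonicity of $k_n$ gives $np-1<k_n\le np$.

Let $J$ be the number of observations in $S_{z,r}$. By the normal approximation, the event $k_n\le J\le k_n+2\sqrt{k_n}$ has probability at least $1/4$ for small $r$. On this event the $k_n$ nearest neighbors lie in the ball, and the mean of $m$ over them differs from its mean over all $J$ points by $O(k_n^{-1/2})$.

Given $J$, these points are independent with the distribution $\mu(\cdot\mid S_{z,r})$. Apply Chebyshev's inequality to their values of $m$, and then, conditionally on the observations, to the noise. With probability at least $1/16$,

$$\left|m_n(z)-\frac1p\int_{S_{z,r}}m\,d\mu\right|\le Ck_n^{-1/2}.$$

By (3) and (22), the left side of (1) is therefore $O(\delta_{n(r)})$.

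Let $\delta_n=\rho_n^\gamma$ with $\gamma>1$. If $r<\rho_n$, then $k_n\le n\mu(S_{z,s})<s^{-2}$ for all $s\in[r,\rho_n)$, so $k_n\le\rho_n^{-2}$. For large $n$ this contradicts (22). Thus $\rho_{n(r)}\le r$, and the left side of (1) is $O(r^\gamma)$.

The quantity inside the absolute value in (1) equals $\langle a,b(z,r)\rangle$ in the linear model. In the model (4) it equals

$$P_1(z)(1-P_1(z))\langle a,b(z,r)\rangle+O(r^2).$$

In both cases $z\in A_{\min(\gamma,2)}$. The Theorem, applied to rational exponents, proves the first assertion.

For the second assertion let $\delta_n=n^{-\alpha/(2\alpha+j)}$. By (22) and the Theorem, at almost every point of the $j$-dimensional part,

$$\delta_n^{j/\alpha}=\frac1{n\delta_n^2}=O(k_n/n)=O(p)=O(r^j).$$

Thus $\delta_{n(r)}=O(r^\alpha)$, so $z\in A_\alpha$, and the Theorem applies again. ∎

*Example:* Let $X=(2^{-i}U_i)_{i\ge1}$, where the $U_i$ are independent and uniform on the unit circle of $R^2$. Projection onto $j+1$ of the circles shows that every $j$-dimensional $C^1$ manifold has measure zero. Nevertheless $b(z,r)=o(r)$, uniformly on the support.

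To see this, let $d_i$ be the distance between the $i$th components of $X$ and $z$, and put $e_i=\boldsymbol E(d_i^2\mid X\in S_{z,r})\le4^{1-i}$. By reflection symmetry, the $i$th component of $b(z,r)$ has length $2^{i-1}e_i$.

Fix $q\ge2$. Condition on all components except the $i$th and $q$ others among the first $q+1$. For small $r$, integrating out these $q$ components weights the law of $d_i$ by a function which is within a factor of two of a multiple of $(s^2-d_i^2)_+^{q/2}$, where $s\le r$. The unweighted probability of $\{d_i\le x\}$ has order $\min(1,2^ix)$. Hence $e_i\le Cr^2/q$ with a universal $C$, and

$$\|b(z,r)\|^2\le\sum_i4^{i-1}\min(4^{1-i},Cr^2/q)^2\le C'r^2/q.$$

Since $q$ is arbitrary, the assertion follows.
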